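# Distributed Bayesian Quickest Change Detection via Finite-Alphabet Gossip: A Cube-Root Law, up to Logarithms, for Anonymous Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, how much gossip a fully connected sensor network needs to detect a change as fast as a fusion center. The network has $N$ identical sensors whose independent observations satisfy a mild moment condition, and the change time has a fixed geometric prior. In each of $\gamma$ rounds per time slot, the sensors are paired uniformly at random and exchange one symbol from a fixed finite alphabet. All sensors follow the same rule and do not see who their partners are, but their memory and computation are unrestricted. We prove that the optimal delay at false alarm probability $\alpha$ is the larger of the centralized delay and $|\log\alpha|^{1/3}/\gamma$, up to factors of order $\log N$ and additive constants, uniformly in $N$, $\gamma$ and $\alpha$. At a fixed gossip rate, the centralized delay is attained to first order, with one-bit messages, up to $|\log\alpha|^{2/3+o(1)}$ sensors and no further. The converse shows that an alarm raised after $R$ rounds can be forged by about $R^2$ sensors that meet only one another. For sensors that use their own identifiers, we prove a polynomial lower bound with a weaker exponent.

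**Keywords**—Quickest change detection, distributed detection, large deviation, sensor networks, random gossip, finite alphabet, converse.

## I. Introduction

A quickest change detection procedure watches a stream of data and must report a change in its distribution promptly, while rarely raising a false alarm. In the Bayesian formulation, the optimal procedure is due to Shiryaev [1], and its asymptotic delay was found in [2]. For $N$ identical sensors and false alarm probability $\alpha$, this delay is

$$T_c=\frac{|\log\alpha|}{ND+|\log(1-\rho)|},$$

where $D$ is the Kullback-Leibler information number of one sensor and $\rho$ is the parameter of the geometric prior. The factor $N$ in the denominator is the benefit of deploying a network.

Network algorithms are either centralized or distributed. With a fusion center and a fixed number of sensors, one-bit messages suffice for asymptotic optimality in the minimax formulation [3], [4]. Without a center, the consensus-based procedures of [5], [6] exchange real-valued statistics among neighbors. For fixed-sample testing on a static graph, Zhu and Chen [7] recover the centralized error exponents with one-bit messages, by iterating until the consensus algorithm converges or cycles. In change detection, the time spent on such iterations is part of the delay.

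The closest work is that of Li, Kar, Alsaadi and Cui [8], who introduced the Bayesian problem under random gossip and asked how the gossip rate $\gamma$ controls the gap to centralized performance. Their sensors exchange raw observations, and their analysis has two layers, one for false alarms and one for rare behavior of the network. For fixed $N$, they show that the distributed information number of their scheme approaches $ND$ exponentially fast in $\gamma$. That number is at most $(1+\gamma)D$, so the scheme needs about $N$ rounds per slot. This leaves open how much gossip is necessary, and how large a network can be before adding sensors stops helping.

In this paper, we answer both questions, up to logarithmic factors, for identical anonymous sensors that are paired uniformly at random and exchange symbols from a fixed finite alphabet. Under a moment condition on the likelihood ratio, the optimal delay over all such schemes is

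$$\max\left\{T_c,\ \frac{|\log\alpha|^{1/3}}{\gamma}\right\}$$

up to factors of order $\log N$ and additive constants. When $T_c\to\infty$, the critical gossip rate is therefore about $N/|\log\alpha|^{2/3}$, and above it a one-bit algorithm attains $T_c$ with the exact constant. The second term is due to the alphabet: with unrestricted messages it is replaced by $O(\log N)/\gamma$. To our knowledge, no polynomial lower bound of this kind was known for gossip-based detection.

The converse couples the two layers of [8]. The first layer shows that a false alarm is no less likely than a *forgery*, in which a small group of sensors meet only one another and reproduce what they would have seen in the whole network after a change. The second layer shows that a small forgery exists for every anonymous scheme. Its linear programming dual asks how much money the sensors can concentrate through their meetings, and we answer this with a large deviation bound.

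Related models appear in the study of population protocols. Amir *et al.* [9] count a population in polylogarithmic time with constant-size messages, allowing a polynomially small error probability. The lower bounds of [10], [11] require bounded memory or ignorance of the population size, and we assume neither. Confusing anonymous networks of different sizes is an idea of Angluin [12]. Our proofs also use the rounding theorem of Beck and Fiala [13], an iterative pruning in the spirit of Dunagan and Vempala [14], and the averaging estimate of Boyd *et al.* [15].

Section II describes the model. Section III establishes the centralized benchmark uniformly in $N$. Section IV states the main theorem, gives the algorithm and the two-layer converse, and then treats sensors with identifiers. Section V concludes the paper.

## II. System Setup

### A. Observations and Performance Metrics

Consider $N\ge2$ sensors, with $N$ even. Sensor $i$ observes $X^i_n$ in slot $n=1,2,\dots$. Given the change time $\lambda=k$, all observations are independent, with density $f_0$ for $n<k$ and density $f_1\ne f_0$ for $n\ge k$. We write $\mathbb P_k$ for this law and $\mathbb P_\infty$ for the law without a change. The prior is $\pi_k=\rho(1-\rho)^{k-1}$ with fixed $\rho\in(0,1)$, and $\mathbb P^\pi=\sum_k\pi_k\mathbb P_k$. We assume that, for some $\eta>0$,

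$$\chi=\int f_1^{1+\eta}f_0^{-\eta}<\infty. \tag{1}$$

This holds, for example, for a Gaussian mean shift. It implies that $D=\int f_1\log(f_1/f_0)$ is finite and positive.

For a stopping time $\tau$, the Probability of False Alarm is $\mathrm{PFA}=\mathbb P^\pi(\tau<\lambda)$, and the Averaged Detection Delay is $\mathrm{ADD}=\mathbb E^\pi(\tau-\lambda\mid\tau\ge\lambda)$. With $\mathrm{CADD}_k=\mathbb E_k(\tau-k\mid\tau\ge k)$, the definitions give

$$\mathrm{PFA}=\sum_{n\ge1}(1-\rho)^n\,\mathbb P_\infty(\tau=n)\ge(1-\rho)^T\,\mathbb P_\infty(\tau\le T), \tag{2}$$

$$\rho\,\mathbb E_1(\tau-1)\le \mathrm{ADD}\le\sup_k\mathrm{CADD}_k. \tag{3}$$

Throughout, $0<\alpha\le1/e$, and

$$b=|\log\alpha|,\qquad I=ND+|\log(1-\rho)|,\qquad T_c=b/I.$$

The positive constants $c$ and $C$ depend only on $f_0,f_1,\eta,\rho$, and $C_\epsilon$ may also depend on $\epsilon$. Their values may change from line to line.

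### B. Gossip Schemes

After the observations of a slot are taken, there are $\gamma$ rounds of communication, where $\gamma\ge1$ is an integer. In each round, every sensor chooses a symbol in $\{0,\dots,K-1\}$, where $K\ge2$. The choice may depend on the time, the sensor's observations so far, its private coins, and the symbols it has received. A perfect matching of the sensors is then drawn uniformly, independently of the observations, coins and earlier matchings. Matched sensors exchange their symbols and learn nothing else about each other.

At the end of a slot, a sensor may raise its alarm on the basis of the same information. It continues to communicate afterwards. This is the matching model of [8] on the complete graph, with a fixed number of rounds in place of a Poisson number.

The rules may depend on $N,\gamma,K,\alpha$ and are otherwise arbitrary. A scheme is *anonymous* if all sensors use the same rules. We let $\tau$ be the alarm time of sensor 1, and let $\mathrm{ADD}^*$ be the infimum of ADD over anonymous schemes with $\mathrm{PFA}\le\alpha$.

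A uniform perfect matching contains $j$ given disjoint pairs with probability $\prod_{i=0}^{j-1}(N-1-2i)^{-1}$. This probability is

$$\text{at least }N^{-j},\quad\text{and at most }(2/N)^j\text{ if }j\le N/4. \tag{4}$$

## III. Delay Analysis for the Centralized Scheme

Since $N$ may grow as $\alpha$ decreases, we need a uniform version of the bound in [2]. It follows from the usual change of measure [2], [16].

**Theorem 1.** *For every $\epsilon\in(0,1)$, any stopping time with $\mathrm{PFA}\le\alpha$, even one based on all observations, satisfies $\mathrm{ADD}\ge(1-\epsilon)T_c-C_\epsilon$.*

*Proof:* Let $\theta=\epsilon/5$ and $n=\lfloor(1-2\theta)T_c\rfloor$. Choose $k_0$ with $(1-\rho)^{k_0}\le\theta$. For $k\le k_0$, let $Z$ be the log-likelihood ratio of all observations in slots $k,\dots,k+n-1$. By (2),

$$\begin{aligned}\mathbb P_k(\tau<k+n)&\le e^{(1+\theta)nND}\,\mathbb P_\infty(\tau<k+n)+\mathbb P_k\big(Z>(1+\theta)nND\big)\\&\le(1-\rho)^{-k_0}e^{-\theta b}+\mathbb P_k\big(Z>(1+\theta)nND\big).\end{aligned}$$

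We have $b\ge DT_c$, and $Z$ is a sum of $nN\ge n$ i.i.d. terms with mean $D$. Both terms are therefore at most $\theta$ once $T_c$ exceeds a constant independent of $N$. In that case $\mathrm{ADD}\ge(1-\theta)(1-2\theta)n$, which gives the claim. For smaller $T_c$, the claim is trivial. ∎

## IV. Distributed Change Detection and Large Deviation Analysis

Our main result is the following.

**Theorem 2.** *Under (1), for every $\epsilon\in(0,1)$ and all $N,\gamma,K,\alpha$ as in Section II, the optimal delay of anonymous schemes satisfies*

$$\mathrm{ADD}^*\le(1+\epsilon)T_c+C_\epsilon\left(1+\frac{b^{1/3}\log N}{\gamma}\right), \tag{5}$$

$$\mathrm{ADD}^*\ge c\,\frac{b^{1/3}}{K^{2/3}\,\gamma\log N}-2. \tag{6}$$

*The bound (5) is attained with one-bit messages, and it holds for $\mathrm{CADD}_k$ at every $k$.*

Theorem 2 says that about $b^{1/3}$ rounds of gossip must pass before an alarm can be trusted at level $e^{-b}$, however much data the network holds. Together with Theorem 1, it immediately locates the point at which centralized performance is lost.

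**Corollary 3.** *Assume (1), and fix $K$.*

1. *Let $N,\gamma,\alpha$ vary so that $T_c\to\infty$, and put $\gamma^*=I/b^{2/3}$. Then $\mathrm{ADD}^*/T_c\to1$ if $\gamma/(\gamma^*\log N)\to\infty$, and $\mathrm{ADD}^*/T_c\to\infty$ if $(\gamma\log N)/\gamma^*\to0$.*
2. *Fix $\gamma$, and let $\alpha\to0$ with $N=b^{a+o(1)}$, where $a>0$. Then*
$$\mathrm{ADD}^*=b^{\max\{1-a,\,1/3\}+o(1)}.$$
*The ratio $\mathrm{ADD}^*/T_c$ tends to $1$ if $a<2/3$, and to $\infty$ if $a>2/3$.*

Since $\gamma^*=I^{1/3}T_c^{-2/3}$, one-bit gossip at rate $N^{1/3}\log N$ attains the centralized delay whenever $T_c\to\infty$. We prove (5) in Section IV-A and (6) in Sections IV-B and IV-C.

### A. Distributed Algorithm

Each sensor casts a vote based on its recent observations, and the network then certifies that almost all votes are positive. In about $R$ rounds, $R$ collectors can each gather tokens from $R$ different sensors, each of which has polled $R$ others. This accounts for the exponent $R^3$ in the next lemma.

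**Lemma 4.** *Let $0<\epsilon<1/4$, $\kappa=\epsilon/8$, $\delta=\kappa^3/2$ and $\beta\ge1$. There is an anonymous one-bit procedure with at most $C_\epsilon\beta^{1/3}\log N$ rounds, in which each sensor starts with a vote in $\{0,1\}$ and finally accepts or rejects, with the following properties.*

*(a) If each vote is $0$ with probability at most $\delta$, a given sensor accepts with probability at least $1-\epsilon$.*

*(b) For every fixed vector of votes with at least $\epsilon N$ zeros, a given sensor accepts with probability at most $e^{-\beta}$.*

*Proof:* Put $g=\lceil2\beta^{1/3}/\kappa^3\rceil$ and $M=\lceil g/\kappa^3\rceil$.

We first describe how labels in $\{1,\dots,M\}$ are *announced*. Each label has its own block of $\ell_0=\lceil\log_2(N^3/\kappa)\rceil$ rounds. During that block, a sensor sends 1 if it announces the label or has already received a 1 in the block. A label that nobody announces is never heard.

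To see that announced labels are heard, start from the indicator vector of one announcer and average the entries of each matched pair in each round, as in [15]. A sensor with a positive entry has heard the label. The averaging matrix is an orthogonal projection, and its mean has eigenvalue at most $1/2$ on vectors with zero sum. The expected squared distance to the constant vector $1/N$ therefore at least halves in each round, while an uninformed sensor contributes $N^{-2}$ to it. Hence all announced labels reach all sensors, except with probability at most $N^32^{-\ell_0}\le\kappa$.

*Case $N\le g/\kappa$.* Each sensor draws a uniform label and announces it if its vote is 1. A sensor accepts if it hears more than $(1-\epsilon)N$ labels. In (b), acceptance is impossible. In (a), a sensor votes 0 or shares its label with probability at most $\delta+N/M\le2\kappa^2$. By Markov's inequality, fewer than $\epsilon N$ sensors do so, except with probability at most $\kappa$. This proves (a).

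*Case $N>g/\kappa$.* Put $h=\min\{g,\lfloor(1-\epsilon)N/g\rfloor+1\}$. There are three phases.

1. *Polling.* For $R_1=\lceil5g\kappa^{-1}\log N\rceil$ rounds, every sensor sends its vote. It creates one loose token if its own vote is 1 and it has received at most $\kappa R_1$ zeros.
2. *Collecting.* Each sensor independently becomes a collector with probability $(1+2\kappa)g/N$. For $\lceil h/\kappa^3\rceil$ rounds, a sensor with a loose token passes it to its partner by sending 1, and all other sensors send 0. A collector stores the tokens it receives until it has $h$ of them, and is then *full*. Any other received token remains loose.
3. *Announcing.* Each collector draws a uniform label and announces it if it is full. A sensor accepts if it hears at least $g$ labels.

In both cases the number of rounds is at most $C_\epsilon g\log N$.

We prove (a). A sensor fails to create a token with probability at most $\delta+\delta/\kappa\le\kappa^2$. So there are at least $(1-\kappa)N$ tokens, except with probability at most $\kappa$. By Chebyshev's inequality, the number of collectors lies in $[(1+\kappa)g,(1+3\kappa)g]$, except with probability at most $2/(\kappa^2g)\le\kappa$. Condition on a realization with both properties.

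Since $gh\le(1-7\kappa)N$, the collectors can store at most $(1-4\kappa)N$ tokens. At least $3\kappa N$ sensors thus hold a loose token at all times, and in each round a given collector receives one with conditional probability at least $2\kappa$. By Markov's inequality, it fails to become full with probability at most $\kappa^2/2$. It shares its label with probability at most $(1+3\kappa)g/M\le\kappa^2/2$. Except with probability at most $2\kappa$, at most $\kappa g$ collectors suffer either failure, and then at least $g$ distinct labels are announced. The total failure probability is at most $5\kappa<\epsilon$.

We prove (b). Tokens are conserved, so acceptance implies that at least $gh$ sensors created tokens. This is impossible if $gh>(1-\epsilon)N$. Otherwise, $h=g$ and $g^2\le N$. Fix a set of $s=\lfloor\kappa g^2\rfloor$ sensors with vote 1. In each polling round, reveal the partners of its still unmatched members one at a time. At least $\lceil s/2\rceil$ partners are revealed, and each has vote 0 with conditional probability at least $(\epsilon N-s)/N\ge7\kappa$.

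The number of zeros received by the set therefore dominates a binomial variable with mean at least $3.5\kappa sR_1$. If all its members create tokens, this number is at most $\kappa sR_1$. By the Chernoff bound, that has probability at most $e^{-0.4\kappa sR_1}\le N^{-2sg}$. A union bound over at most $N^s$ sets gives $N^{-sg}\le e^{-\beta}$. ∎

*Proof of (5):* We may assume $\epsilon<1/4$. Apply Lemma 4 with $\beta=b+\log(2/\rho)$, and let $L$ be the number of slots needed for its rounds. Choose $n_0\ge(\log2)/(\epsilon D)$ so that, for all $n\ge n_0$, the log-likelihood ratio of $n$ post-change observations is below $(1-\epsilon)nD$ with probability at most $\delta$. Put

$$n=\max\left\{n_0,\ \left\lceil\frac{\beta}{(1-3\epsilon)I}\right\rceil\right\}.$$

Divide time into frames of $L$ slots. At the start of each frame that is preceded by at least $n$ slots, a sensor votes 1 if the log-likelihood ratio of its last $n$ observations is at least $(1-\epsilon)nD$. The procedure of Lemma 4 runs during the frame, with fresh coins. A sensor that accepts raises its alarm at the end of the frame.

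Under $\mathbb P_\infty$, the votes of a frame are independent, and each is 1 with probability at most $e^{-(1-\epsilon)nD}$. Fewer than $\epsilon N$ zeros therefore occur with probability at most

$$2^Ne^{-(1-\epsilon)^2nND}\le e^{-(1-3\epsilon)nND}.$$

No alarm occurs before slot $n$, so (2) and Lemma 4(b) give

$$\mathrm{PFA}\le\frac{(1-\rho)^n}{\rho}\left(e^{-(1-3\epsilon)nND}+e^{-\beta}\right)\le\frac2\rho e^{-\beta}=\alpha.$$

Every block of $n+2L$ post-change slots contains a frame together with the $n$ slots preceding it. By Lemma 4(a), that frame produces an alarm with probability at least $1-\epsilon$, independently of everything before the block. Thus $\mathrm{CADD}_k\le(n+2L)/(1-\epsilon)$ for every $k$. Using (3) and renaming $\epsilon$ gives (5). ∎

With unrestricted messages, each positive voter could draw a label from $[0,1]$, and all labels could travel simultaneously. Lemma 4 would then need only $\ell_0$ rounds, and the factor $b^{1/3}$ would disappear from (5). For fixed $\gamma$ and $N$ of order $b$, the finite alphabet thus raises the optimal delay from $O(\log b)$ to $b^{1/3+o(1)}$.

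### B. First-layer Large Deviation Analysis

Fix a scheme, not necessarily anonymous, and an integer $T\ge1$ with

$$\mathbb P_1(\tau\le T)\ge1/2. \tag{7}$$

After slot $T$, append a fictitious round $R=\gamma T+1$, in which a sensor sends 1 if it has raised its alarm and 0 otherwise. The *transcript* of a sensor is the list $w=(x_1,y_1,\dots,x_R,y_R)$ of the symbols it sends and receives. A *run* is a list of the $N$ transcripts that has positive probability under $\mathbb P_1$.

Let $E_i(w)$ be the event that the rule of sensor $i$, when fed the symbols $y_t$ of $w$, sends the symbols $x_t$ of $w$. It depends only on that sensor's coins and first $T$ observations. We call $w$ *likely* for sensor $i$ if

$$\mathbb P_1(E_i(w))\ge\frac1{8NK^{2R}}.$$

A run is *regular* if every transcript is likely for its sensor and sensor 1 sends 1 in round $R$. Sensor $i$ can have transcript $w$ only on $E_i(w)$. By (7) and a union bound, the run is regular with $\mathbb P_1$-probability at least $3/8$.

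A *role* is a pair $v=(w,\ell)$, where $\ell\in\{1,\dots,R\}$ is its *lifetime*. A sensor playing this role must send $x_1,\dots,x_\ell$ and receive $y_1,\dots,y_{\ell-1}$. What it receives from round $\ell$ onward is irrelevant.

A *forgery of size $m$* assigns roles to $m$ distinct sensors and specifies a partial matching of them in each round, subject to three conditions.

- Each assigned transcript is likely for its sensor.
- Sensor 1 has a role with lifetime $R$ and $x_R=1$.
- In round $t$, each sensor of lifetime greater than $t$ is paired with a sensor of lifetime at least $t$ whose symbol $x_t$ equals the first sensor's symbol $y_t$.

**Lemma 5.** *Under (7), $-\log\mathbb P_\infty(\tau\le T)\le CNT$. If there is a forgery of size $m$, then also*

$$-\log\mathbb P_\infty(\tau\le T)\le CmR\log(NK).$$

*Proof:* Suppose that an event $E$ is determined by coins, matchings and $j$ observations. Hölder's inequality and (1) give $\mathbb P_1(E)^{1+\eta}\le\chi^j\,\mathbb P_\infty(E)^\eta$. Taking $E=\{\tau\le T\}$ and $j=NT$ proves the first claim.

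Taking $E=E_i(w)$ and $j=T$ gives $-\log\mathbb P_\infty(E_i(w))\le CR\log(NK)$ for a likely $w$. By (4), the random matchings contain all pairs of the forgery with probability at least $N^{-mR}$. This event and the $m$ events $E_i(w)$ are independent. On their intersection, induction over the rounds shows that each sensor plays its role. In particular, sensor 1 has raised its alarm by slot $T$. ∎

To construct forgeries, we keep track of supply and demand. There are $d=K^2R$ *types* $r=(t,x,y)$, each meaning "the symbol $x$, offered in round $t$ to a sensor that sends $y$." With $\mathbf e_r$ denoting the unit vectors, the *net supply* of a role is

$$\mathbf a(w,\ell)=\sum_{t\le\ell}\mathbf e_{(t,x_t,y_t)}-\sum_{t<\ell}\mathbf e_{(t,y_t,x_t)}\in\mathbb Z^d.$$

**Lemma 6.** *Let a finite collection of roles have total net supply $\sigma$, and fix a round $t$. Say that a role has form $(x,y)$ if $(x_t,y_t)=(x,y)$. Roles of lifetime at least $t$ can be paired, form $(x,y)$ with form $(y,x)$, so that the number of unpaired roles of form $(x,y)$ and lifetime greater than $t$ is*

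- *at most $\max\{0,-\sigma_{(t,y,x)}\}$ if $x\ne y$;*
- *at most one if $x=y$, and zero if in addition $\sigma_{(t,y,y)}>0$.*

*Proof:* The entry $\sigma_{(t,y,x)}$ is the number of roles of form $(y,x)$ with lifetime at least $t$, minus the number of form $(x,y)$ with lifetime greater than $t$. Pair the roles of lifetime greater than $t$ with one another as far as possible. Then pair the remainder with roles of lifetime exactly $t$. ∎

### C. Second-layer Large Deviation Analysis

The second layer shows that anonymous schemes can be forged by about $R^2$ sensors. Its consequence for false alarms is the following.

**Theorem 7.** *Under (1), every anonymous scheme with $\mathbb P_1(\tau\le T)\ge1/2$ satisfies*

$$\mathbb P_\infty(\tau\le T)\ge\exp\left\{-CK^2(\gamma T\log N)^3\right\}.$$

The proof attaches a price $p_r\ge0$ to each type. Every sensor starts with a *balance* of 1. In round $t$, a sensor with balance $B$ that sends $x$ and receives $y$ pays $\min\{B,p_{(t,x,y)}\}$ to its partner, and the two payments are simultaneous. The balances always sum to $N$. The *income* of a sensor is the sum of all payments it receives.

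Suppose that $p\cdot\mathbf a(w,\ell)\le1$ for every $\ell$ and every transcript $w$ in a run. Induction over the rounds shows that all prices are then paid in full. A sensor with transcript $w$ has income

$$\mathrm{in}_p(w)=\sum_{t\le R}p_{(t,y_t,x_t)}.$$

The key estimate is that random meetings cannot concentrate much money.

**Lemma 8.** *Fix any scheme, any deterministic prices, and an integer $2\le\nu\le N/4$. With probability at least $1-2Ne^{-\nu}$, all balances during the $R$ rounds are at most $12\nu R$, and all incomes are at most $24\nu^2R$.*

*Proof:* Let $B_i(t)$ be the balance of sensor $i$ after round $t$. Place $\nu$ particles independently at uniformly random sensors. In each round, each particle independently jumps to the partner of its sensor, with probability equal to the fraction of the balance that the sensor pays. Given the execution, the particles are independent, and each has distribution $B_i(t)/N$ after round $t$. Hence

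$$\mathbb E\sum_i\big(B_i(t)/N\big)^\nu=\mathbb P(\text{all particles are at one sensor after round }t). \tag{8}$$

Two particles *meet* at time 0 if they start at the same sensor. They meet at time $s\ge1$ if, just before round $s$, they are at two sensors that are matched in that round. Process the meetings chronologically, adding an edge between two particles whenever it joins two different components. By induction, particles at the same sensor belong to the same component. Consequently, edges added in the same round use distinct matched pairs, and the event in (8) produces a spanning tree.

There are $\nu^{\nu-2}$ trees on the particles and at most $(2R)^{\nu-1}$ ways to assign times to the edges of each. Fix a tree and the times. If $j$ of its edges have time 0, these meetings occur with probability $N^{-j}$. If $j$ edges have time $s\ge1$, then, given the past, they require $j$ specified distinct pairs to be matched in round $s$. By (4), this has conditional probability at most $(2/N)^j$. The probability in (8) is thus at most $(4\nu R/N)^{\nu-1}$, so that

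$$\mathbb E\sum_iB_i(t)^\nu\le N(4\nu R)^{\nu-1}.$$

Put $H=12\nu R$. By Markov's inequality and a union bound over $t$, some balance exceeds $H$ with probability at most $N3^{-\nu}$.

For a fixed sensor, let $Y_t$ be the minimum of $H$ and the balance that its partner in round $t$ holds before that round. Given the past, $Y_t$ has mean at most $N/(N-1)\le2$. By convexity, $e^{Y_t/H}$ has conditional mean at most $e^{4/H}$. It follows that

$$\mathbb P\Big(\sum_tY_t>2\nu H\Big)\le e^{4R/H-2\nu}\le e^{-\nu}.$$

When no balance exceeds $H$, the sensor's income is at most $\sum_tY_t$. A union bound over the sensors completes the proof. ∎

We also need the theorem of Beck and Fiala [13], whose short proof we recall.

**Lemma 9.** *Let each column of a real matrix $\mathbf B$ have $\ell_1$ norm at most 1, and let $u\ge0$. There is an integer vector $z\ge0$ with $\|\mathbf B(z-u)\|_\infty<1$.*

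*Proof:* Start from $z=u$. Call a coordinate free if it is not an integer. Call a row heavy if its $\ell_1$ norm on the free coordinates exceeds 1. While free coordinates remain, they outnumber the heavy rows. We can therefore move them in a nonzero direction annihilated by all heavy rows, until one becomes an integer. Repeat this step. A row's value does not change while the row is heavy. Afterwards each free coordinate moves by less than 1, so the value changes by less than 1. ∎

*Proof of Theorem 7:* By the first part of Lemma 5, we may assume $N\ge\max\{100,K^2R^2\}$. Put $\nu=\lceil5\log N\rceil\le N/4$ and $\Delta=24\nu^2R$.

*Step 1: Prices give a fractional forgery.* Let $G$ be a nonempty set of regular runs. Let $V(G)$ be the set of roles whose transcripts occur in runs of $G$, and let $S(G)$ be the set of types $(t,x_t,y_t)$ in these transcripts. Every meeting has two sides, so $\mathbf a(v)$ is supported on $S(G)$ for each $v\in V(G)$. Define

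$$\mathcal P(G)=\{p\in[0,2N]^d:\ p\cdot\mathbf a(v)\le1\text{ for all }v\in V(G)\}.$$

Let $p^G$ maximize $F(p)=\sum_r\log p_r$ on this polytope. The constant vector $1/R$ is feasible, so

$$-d\log R\le F(p^G)\le d\log(2N). \tag{9}$$

If $r\in S(G)$, the price $p^G_r$ is paid in full in some run. Hence $p^G_r\le N$, and the bound $2N$ is inactive at $r$. The Karush-Kuhn-Tucker conditions give weights $u_v\ge0$, vanishing unless $p^G\cdot\mathbf a(v)=1$, such that

$$\sum_{v\in V(G)}u_v\,a_r(v)=\frac1{p^G_r}\quad(r\in S(G)),\qquad\sum_vu_v=|S(G)|\le d. \tag{10}$$

The second identity follows by multiplying the first by $p^G_r$ and summing over $r$.

*Step 2: Pruning bounds the incomes.* Let $G_0$ be the set of all regular runs. Given $G_j$, put $p^j=p^{G_j}$. Let $G_{j+1}$ consist of the runs in $G_j$ in which every transcript has $\mathrm{in}_{p^j}(w)\le\Delta$. The vector $p^j$ is deterministic, so Lemma 8 gives

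$$\mathbb P_1(G_j\setminus G_{j+1})\le2Ne^{-\nu}\le2N^{-4}.$$

Since $\mathbb P_1(G_0)\ge3/8$, the sets $G_j$ are nonempty for all $j\le13N^2$.

We have $p^j\in\mathcal P(G_{j+1})$. With $q_r=p^j_r/p^{j+1}_r$, the first-order optimality of $p^{j+1}$ gives $\sum_r(q_r-1)\le0$. Therefore

$$F(p^{j+1})-F(p^j)\ge\sum_r(q_r-1-\log q_r).$$

Every summand is nonnegative, and a summand exceeds $1/6$ if $q_r<1/2$. By (9), the total increase of $F$ is at most $2d\log N$. So there is an index $j\le12d\log N<13N^2-1$ with $p^{j+1}\le2p^j$ in every coordinate.

Fix $G=G_{j+1}$ and $p=p^{j+1}$. Every transcript in a run of $G$ has $\mathrm{in}_p(w)\le2\Delta$. Since $p\cdot\mathbf a(v)\le1$, the payments of a role total at most $1+2\Delta$. Thus

$$\sum_rp_r|a_r(v)|\le4\Delta+1\qquad(v\in V(G)). \tag{11}$$

*Step 3: Rounding gives a forgery.* Put $\Gamma=4\Delta+2$. Form a matrix with columns indexed by $V(G)$, with a row $\big(p_ra_r(v)/\Gamma\big)_v$ for each $r\in S(G)$, and with one more row whose entries all equal $1/\Gamma$. By (11), Lemma 9 applies to this matrix and the vector $\Gamma u$. In view of (10), it gives integers $z_v\ge0$ with

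$$\sum_vz_va_r(v)>0\quad(r\in S(G)),\qquad m:=\sum_vz_v<\Gamma(d+1)\le CK^2R^2\log^2N.$$

If $m>N$, the first part of Lemma 5 proves the theorem. Otherwise, take $z_v$ copies of each role $v$ and assign them to distinct sensors. The scheme is anonymous, so these transcripts are likely for every sensor. Some type $(R,1,y)$ belongs to $S(G)$ and has positive supply. Hence one of the roles has lifetime $R$ and $x_R=1$, and we give it to sensor 1. Lemma 6 provides the matchings. This is a forgery of size $m$, and Lemma 5 gives

$$-\log\mathbb P_\infty(\tau\le T)\le CK^2R^3\log^3N.$$

Since $R\le2\gamma T$, the theorem follows. ∎

*Proof of (6):* Take an anonymous scheme with $\mathrm{PFA}\le\alpha$ and finite ADD. Put $T=\lceil2\,\mathbb E_1\tau\rceil$, so that (7) holds by Markov's inequality. By (2) and Theorem 7,

$$b\le T|\log(1-\rho)|+CK^2(\gamma T\log N)^3\le CK^2(\gamma T\log N)^3.$$

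By (3), $T\le2\,\mathrm{ADD}/\rho+3$. Combining these inequalities proves (6). ∎

### D. Sensors with Identifiers

Step 3 used anonymity to give the same role to several sensors. Without anonymity, a polynomial bound still holds.

**Theorem 10.** *In the model of Section II, allow each sensor its own rules, while partners' identities remain unseen. Allow also sensor-dependent densities, provided that the integrals in (1) have a common exponent $\eta$ and a common bound $\chi$. Every scheme with $\mathrm{PFA}\le\alpha$ satisfies*

$$\mathrm{ADD}\ge c\,\frac{b^{1/37}}{K^2\gamma\log N}-2,$$

*where $c$ depends only on $\eta,\chi,\rho$.*

We have not optimized the exponent. The theorem shows that, for fixed $K,\gamma$ and $\log N=b^{o(1)}$, identifiers cannot give a delay polylogarithmic in $b$.

*Proof:* Lemmas 5, 6 and 8 hold unchanged. Assume (7), and put $Q=C_1d\log N$ for a large absolute constant $C_1$. It suffices to prove

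$$-\log\mathbb P_\infty(\tau\le T)\le CQ^{37},$$

since we can then conclude as in the proof of (6). By Lemma 5, we may assume $N\ge Q^{36}$, and it is enough to find a forgery of size at most $Q^{12}$.

*Step 1: Choosing an execution.* Let $n_{t,y}$ be the number of senders of $y$ in round $t$. Put $\Theta=2Q^{17}$. Call $y$ *scarce* in round $t$ if $n_{t,y}<\Theta$, and *thin* if $n_{t,y}<Q^{14}$. Call a meeting scarce, or thin, if it carries such a symbol. We claim that some execution with a regular run has the following two properties.

(i) For every price vector, all balances are at most $Q^2$.

(ii) A sensor that receives a scarce symbol has had no earlier scarce meeting.

For (i), it suffices to consider prices in $[0,N]^d$. Both $\min\{B,p\}$ and $B-\min\{B,p\}$ are nondecreasing in $B$. A round of payments is therefore monotone and nonexpansive in $\ell_1$. Changing each price by at most $1/(2NR)$ changes each balance by at most 1. Apply Lemma 8 with $\nu=\lceil(4d+3)\log N\rceil$ on a grid of this mesh, which has at most $N^{4d}$ points. Since $12\nu R+1\le Q^2$, property (i) fails with probability at most $2N^{-2}$.

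For (ii), in each round at most $K\Theta$ sensors send a scarce symbol, and at most $2RK\Theta$ have had a scarce meeting. So (ii) fails with probability at most $2R^2K^2\Theta^2/(N-1)\le16d^2/Q^2$. The two failure probabilities sum to less than $3/8$, which proves the claim.

Fix such an execution. Sensor $i$ will only play roles based on its transcript $w_i$ in this execution, and *true partner* refers to its matchings. By (ii), each sensor receives at most one scarce symbol. The scarce meetings also form a forest, because the latest meeting on a cycle would violate (ii).

*Step 2: Fractional reserves.* For a sender $i$ of $y$ in round $t$, a *reserve role for $(t,y)$* is the role $(w_i,t)$ with its round-$t$ term omitted from the net supply. Fix $(t,y)$ with $n=n_{t,y}\ge1$, and put $s=\min\{n,\Theta\}$. We claim that there are nonnegative weights on the ordinary roles and these reserve roles such that:

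- each sensor has total weight at most 1;
- the weighted net supply is nonnegative;
- the reserve roles have total weight at least $s$;
- all roles together have weight at most $sQ^2$.

Minimize the total weight subject to the first three conditions. The dual program maximizes $s\mu-\sum_i\xi_i$ over $p,\mu,\xi\ge0$. Its constraints say that, with initial balances $1+\xi_i$, all prices $p$ are paid in full and each sender of $y$ holds at least $\mu$ before round $t$.

By monotonicity, these balances dominate the balances obtained when every sensor starts with 1, and the total excess is $\sum_i\xi_i$. Property (i) gives $n\mu\le nQ^2+\sum_i\xi_i$. As $s\le n$, the dual value is at most $sQ^2$. Strong duality proves the claim.

*Step 3: Sampling.* Add these weights over the at most $d$ pairs $(t,y)$, and multiply them by $q=Q^{-9}$. Independently, let each sensor take at most one role, with these weights as probabilities. Each sensor is *sampled* in this way with probability at most $qd$. The expected number of sampled sensors is at most $qd\,\Theta Q^2=2dQ^{10}$.

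Put $\mu_{t,y}=q\min\{n_{t,y},\Theta\}$. The number of reserves for $(t,y)$ has mean at least $\mu_{t,y}$, and its variance is at most its mean. The sampled net supply $\sigma_{(t,y,x)}$ has nonnegative mean. Only sampled senders and receivers of $y$ contribute to it, so its variance is at most

$$\min\{2qd\,n_{t,y},\ qd\,\Theta Q^2\}\le dQ^2\mu_{t,y}.$$

If $y$ is not thin, then $\mu_{t,y}\ge Q^5$. By Chebyshev's inequality, except with probability $O(d^3/Q^3)$, all non-thin $(t,y)$ satisfy

$$\#\{\text{reserves for }(t,y)\}\ge\frac{\mu_{t,y}}2,\qquad\sum_x\max\{0,-\sigma_{(t,y,x)}\}\le\frac{\mu_{t,y}}8. \tag{12}$$

*Step 4: Recruiting true partners.* Recruit sensor 1 with lifetime $R$. For each thin meeting of a sampled sensor, say in round $t$, recruit its true partner with lifetime $t$. Whenever a recruit of lifetime $\ell$ received a scarce symbol in a round $t<\ell$, recruit its true partner in that round with lifetime $t$. A sensor recruited several times keeps its largest lifetime.

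Each initial recruit starts a chain of at most $R$ sensors. There are at most $dQ^{14}$ thin meetings, so the expected number of recruits, counted with multiplicity, is at most

$$R(1+2dQ^{14}\cdot qd)\le3d^3Q^5.$$

By the forest property, a chain caused by a sampled sensor does not contain that sensor. By independence, some recruit is also sampled with probability at most $qd\cdot3d^3Q^5=3d^4/Q^4$.

For large $C_1$, Markov's inequality now gives an outcome in which (12) holds, no recruit is sampled, at most $Q^{11}$ sensors are sampled, and at most $Q^8/4$ are recruited.

*Step 5: Matching.* In round $t$, we must provide partners for the sensors of lifetime greater than $t$. Give its true partner to each such sampled sensor whose meeting is thin, and to each such recruit that receives a scarce symbol. These partners are recruits of lifetime at least $t$. The pairs are disjoint because they belong to the true matching.

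Next, apply Lemma 6 to the sampled sensors whose two symbols are not thin, leaving out the reserves for round $t$. By (12), at most $1+\mu_{t,y}/8$ of them still need a given symbol $y$. Every remaining recruit needs a symbol $y$ that is not scarce. For such a symbol $\mu_{t,y}=2Q^8$, so there are at most $\mu_{t,y}/8$ of these recruits. By (12), the reserves cover all these needs. We obtain a forgery of size at most $Q^{12}$. ∎

## V. Conclusion

We have characterized the optimal Bayesian detection delay of identical anonymous sensors under uniform gossip with a fixed finite alphabet and the moment condition (1). Up to factors of order $\log N$ and additive constants, it is the larger of the centralized delay and $|\log\alpha|^{1/3}/\gamma$. A one-bit algorithm attains the upper bound. The lower bound holds because a small group of sensors can always imitate the network, and it shows that at a fixed gossip rate the centralized delay is lost beyond about $|\log\alpha|^{2/3}$ sensors.

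We have not determined the exact logarithmic factors or the dependence on the alphabet size. For sensors with their own identifiers, our bounds place the exponent between $1/37$ and $1/3$, and closing this gap remains open.

## References

[1] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory of Probability and Its Applications*, vol. 8, no. 1, pp. 22–46, 1963.

[2] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory of Probability and Its Applications*, vol. 49, no. 3, pp. 458–497, 2005.

[3] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Transactions on Information Theory*, vol. 51, no. 7, pp. 2669–2681, 2005.

[4] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029.

[5] P. Braca, S. Marano, V. Matta, and P. Willett, "Consensus-based Page's test in sensor networks," *Signal Processing*, vol. 91, pp. 919–930, 2011.

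[6] Q. Liu, R. Zhang, and Y. Xie, "Distributed change detection via average consensus over networks," arXiv:1710.10378.

[7] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," arXiv:1612.01904.

[8] D. Li, S. Kar, F. E. Alsaadi, and S. Cui, "Distributed Bayesian quickest change detection in sensor networks via two-layer large deviation analysis," arXiv:1512.02319.

[9] T. Amir, J. Aspnes, D. Doty, M. Eftekhari, and E. Severson, "Message complexity of population protocols," arXiv:2003.09532.

[10] D. Doty and D. Soloveichik, "Stable leader election in population protocols requires linear time," *Distributed Computing*, vol. 31, no. 4, pp. 257–271, 2018.

[11] D. Doty and M. Eftekhari, "Efficient size estimation and impossibility of termination in uniform dense population protocols," arXiv:1808.08913.

[12] D. Angluin, "Local and global properties in networks of processors," in *12th ACM Symposium on Theory of Computing*, 1980, pp. 82–93.

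[13] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, no. 1, pp. 1–8, 1981.

[14] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *Journal of Computer and System Sciences*, vol. 68, no. 2, pp. 335–373, 2004.

[15] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Transactions on Information Theory*, vol. 52, no. 6, pp. 2508–2530, 2006.

[16] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.
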